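# Predictive Factors versus Principal Components: The Attainable Pairs of Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Kargin and Onatski proposed predictive factors as an alternative to principal components for forecasting a functional autoregression. They left open how the convergence rates of the two methods compare. We find all pairs of rates that can occur on one process.

The innovations are assumed to have moments of all orders and positive variance in some predictable direction. Each method receives its best tuning among regularization levels at least $n^{-\gamma}$, with $\gamma<1$ arbitrary. Let $n^{-1/x}$ and $n^{-1/y}$, with $x,y\ge1$, be the best power rates for the excess squared forecast errors of predictive factors and of Bosq's principal components estimator. Either neither method has a power rate, or
$$|x-y|\le 1\qquad\text{and}\qquad y\le 1+2x(x-1).$$
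Every pair that satisfies these inequalities is produced by a Gaussian process. The proof rests on a sharp lower bound for predictive factors on each individual process. Under the same conditions, this bound shows that reducing the rank never improves the exponent of plain ridge regression.

KEY WORDS: Functional autoregression; Predictive factor; Principal component; Reduced-rank regression; Lower bound; Saturation

# 1 Introduction

Consider a stationary sequence of curves that obeys
$$f_{t+1}=\rho f_t+\varepsilon_{t+1},\tag{1}$$
where $\rho$ is a bounded operator on a separable real Hilbert space $H$. To forecast it from $f_1,\dots,f_n$, one needs a regularized estimate of $\rho$. The classical estimator of Bosq (2000) projects the curves on their leading empirical principal components and fits a vector autoregression. Kargin and Onatski (2008) instead truncate a regularized singular value decomposition that ranks directions by their value for prediction.

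For Hilbert–Schmidt $\rho$, they prove that the excess squared error of this predictive factor method is at most $n^{-1/6}$, up to logarithms. They give an intuitive reason to prefer it to principal components, but note that the two rates are hard to compare. In the experiments of Didericksen, Kokoszka and Zhang (2012), predictive factors brought no improvement. This paper determines how much either method can gain over the other.

There are four theorems. All of them assume finite moments of every order and a mild nondegeneracy of the noise. All of them concern ridge parameters and retained eigenvalues no smaller than $n^{-\gamma}$ for some $\gamma<1$. The operator $\rho$ need not be compact.

Theorem 1 gives the exact exponent of optimally tuned predictive factors for each process. Theorem 2 treats covariance eigenvalues that decay like a power. There, predictive factors have the better exponent exactly when their *loadings* are less well aligned with the principal components than the factors are.

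Theorems 3 and 4 are the main result: the region in the abstract is exactly the set of attainable pairs. In particular, the exponent of predictive factors can exceed that of principal components by $4/15$ and no more. It can fall short by $1/2$ and no more.

We turn to earlier work. Mas and Roche (2026) prove minimax bounds for (1), attained by ridge regression, over classes defined by decay and regularity conditions. Bounds over a class do not compare two methods on the same process. For independent data, Tsigler and Bartlett (2023) give sharp bounds for ridge regression on individual problems, and Meunier et al. (2024) prove that vector-valued ridge regression saturates. Theorem 1 has the familiar bias–variance form. Its proof must also handle noise that enters later regressors, and a projection chosen from the data.

Brogat-Motte et al. (2022) obtain gains from rank reduction in bounds where the noise varies with $n$. Kostic et al. (2023) bound the errors of reduced-rank and principal component estimators of Koopman operators. Imaizumi and Kato (2018) study projection of the response in regression with independent curves.

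The closest comparisons are those of Dhillon et al. (2013) and Kim et al. (2026). For a scalar response and independent observations, they show that principal component regression dominates ridge regression. Kim et al. also obtain a gap of $\sqrt n$ on problems that change with $n$, because ridge regression must partly fit irrelevant directions. Our second family of examples uses this mechanism within a fixed process. For the two autoregressive estimators, dominance fails in both directions.

Section 2 states the theorems, Section 3 describes the examples, and Section 4 concludes. The proofs are in the Appendix.

# 2 The comparison of the two methods

We write $A'$ for the adjoint, $\|A\|$ for the operator norm, $\|A\|_2$ for the Hilbert–Schmidt norm, and $|g\rangle\langle h|$ for the map $v\mapsto\langle h,v\rangle g$. Let $\Gamma$ and $C_\varepsilon$ be the covariance operators of $f_t$ and $\varepsilon_t$. Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $\Gamma$. Put
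$$R=\rho\Gamma^{1/2},\qquad \Gamma_\alpha=\Gamma+\alpha I .$$
Stationarity gives $\Gamma=RR'+C_\varepsilon$.

**Assumption 1** *The $\varepsilon_t$ are i.i.d. and centered, and $E\|\varepsilon_t\|^q<\infty$ for all $q$. We have $\|\rho^j\|<1$ for some $j$, and $C_\varepsilon R\ne0$.*

The last condition holds whenever $\rho\neq0$ and $C_\varepsilon$ is injective. The moment condition is stronger than the fourth moment required by Kargin and Onatski.

The loss of an estimate $A$ is
$$L(A)=\|(A-\rho)\Gamma^{1/2}\|_2^2 .$$
This is the square of the seminorm in their Theorem 3. It equals the excess mean squared error of $A$ on an independent copy of the process.

Let
$$\hat\Gamma=\frac1n\sum_{t=1}^n|f_t\rangle\langle f_t|,\qquad \hat F=\frac1{n-1}\sum_{t=1}^{n-1}|f_{t+1}\rangle\langle f_t|,\qquad\hat\Gamma_\alpha=\hat\Gamma+\alpha I.$$
The *predictive factor estimator* $\hat\rho_{\alpha,k}$ is the $k$-term singular value expansion of $\hat F\hat\Gamma_\alpha^{-1/2}$, multiplied on the right by $\hat\Gamma_\alpha^{-1/2}$. Thus $\hat\rho_{\alpha,k}=P\hat\rho_\alpha$, where $\hat\rho_\alpha=\hat F\hat\Gamma_\alpha^{-1}$ is the ridge estimator and $P$ projects on $k$ left singular vectors. In particular, $\hat\rho_{\alpha,n}=\hat\rho_\alpha$.

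Let $\hat\lambda_1\ge\hat\lambda_2\ge\dots$ be the eigenvalues of $\hat\Gamma$, and let $\hat\pi_d$ project on its first $d$ eigenvectors. The *principal components estimator* is
$$\tilde\rho_d=\hat\pi_d\hat F\hat\Gamma^{-1}\hat\pi_d .$$
We set $\tilde\rho_0=0$ and $\hat\lambda_0=\infty$.

**Definition 1** *The **rate** $a$ of predictive factors is the supremum of those $c\in(0,1)$ for which, for some $\gamma\in(0,1)$,*
$$\Pr\Big\{\inf_{\alpha\ge n^{-\gamma},\,k\ge1}L(\hat\rho_{\alpha,k})\le n^{-c}\Big\}\to1 .$$
*The rate $b$ of principal components is defined in the same way from $\min\{L(\tilde\rho_d):\hat\lambda_d\ge n^{-\gamma}\}$. An empty supremum is zero. We put $x=1/a$ and $y=1/b$.*

The minimization is inside the probability, so the lower bounds cover every data-driven choice in the stated range. Informally, the two methods need $h^{-x}$ and $h^{-y}$ observations to bring the loss below $h$ and keep it there.

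We write $\xi_n\prec\zeta_n$ if $\Pr\{\xi_n>n^\delta\zeta_n\}\to0$ for every $\delta>0$. The relation is *uniform* in a parameter if the union of these events over the parameter has probability tending to zero. Define
$$B(\alpha)=\|\alpha R\Gamma_\alpha^{-1}\|_2^2,\qquad B^*(\alpha)=\|\alpha\Gamma_\alpha^{-1}R\|_2^2,$$
$$N(\alpha)=\operatorname{tr}(\Gamma\Gamma_\alpha^{-1})^2,\qquad r_n(\alpha)=B(\alpha)+\frac{1+N(\alpha)}n .$$
The right singular vectors of $R$ determine the predictive factors, and the left ones determine their loadings. So $B$ and $B^*$ measure, respectively, how much of the factors and of the loadings lies in directions of small variance.

**Theorem 1** *Let Assumption 1 hold and let $0<\gamma<1$. Uniformly in $\alpha\ge n^{-\gamma}$ and in all orthogonal projectors $P$,*
$$r_n(\alpha)\prec L(P\hat\rho_\alpha)+1/n .$$
*Conversely, $L(\hat\rho_\alpha)\prec r_n(\alpha)$ uniformly in $\alpha\in[n^{-\gamma},1]$. Hence*
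$$a=\liminf_{n\to\infty}\frac{-\log\inf_{\alpha>0}r_n(\alpha)}{\log n},\tag{2}$$
*and this rate is attained without rank reduction.*

Any advantage in rate over principal components must therefore have a source other than the selection of factors. The next theorem identifies that source when the spectrum is regular. Put
$$s=\liminf_{\alpha\to0}\frac{\log B(\alpha)}{\log\alpha},\qquad u=\liminf_{\alpha\to0}\frac{\log B^*(\alpha)}{\log\alpha}.$$
Both numbers lie in $[0,2]$.

**Theorem 2** *Let Assumption 1 hold and let $\lambda_j=j^{-1/p+o(1)}$ with $0<p\le1$. Then*
$$a=\frac s{s+p},\qquad b\ge\frac{\min(s,u)}{\min(s,u)+p},\qquad\text{and}\quad b\le\frac u{u+p}\ \text{ if }u<2 .$$
*In particular, $a>b$ if and only if $u<s$. The estimator $\hat F\hat\Gamma^{-1}\hat\pi_d$, which does not project the forecast, has rate at least $a$.*

We now drop all conditions on the spectrum. Let
$$\mathcal R=\{(x,y)\in[1,\infty)^2:\ |x-y|\le1,\ \ y\le1+2x(x-1)\}.$$

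**Theorem 3** *Under Assumption 1, either $a=b=0$ or $(x,y)\in\mathcal R$. If $\rho$ is Hilbert–Schmidt, then $(x,y)\in\mathcal R$ and $x\le2$.*

**Theorem 4** *Every point of $\mathcal R$ is attained by a Gaussian process that satisfies Assumption 1 and has injective $C_\varepsilon$. If $x\le2$, then $\rho$ can be taken Hilbert–Schmidt.*

The upper boundary of $\mathcal R$ has an informal explanation. Suppose that predictive factors reach loss $h$ with $n$ observations. By Theorem 1, about $nh$ principal components carry all but $h$ of the predictive content. Since $RR'\le\Gamma$, each of them sends variance at most $1/n$ into the eigendirections of $\Gamma$ below $1/n$. It therefore suffices to keep the $O(n)$ eigenvalues above $1/n$, which costs $n/h$ observations. This is the line $y=x+1$.

The parabola comes from saturation. The squared ridge bias is at least of order $\alpha^2$, so a fast rate for predictive factors forces fast eigenvalue decay. Fewer eigenvalues then lie above $1/n$.

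The line and the parabola meet at $(3/2,5/2)$. The difference $1/x-1/y$ increases along the parabola up to that point and decreases along the line after it. Consequently
$$-\tfrac12\le a-b\le\tfrac4{15},$$
with equality at $(a,b)=(1/2,1)$ and $(2/3,2/5)$. Both extremes occur with Hilbert–Schmidt operators. Also, $a=1$ implies $b=1$.

# 3 Examples

Theorem 4 uses two families. In both, $(x,y)\in\mathcal R$ is the target pair and $p=\min\{1,2(x-1)\}$, so that $y\le1+px$.

### 3.1 Displaced loadings

Suppose that $x<y$ or $x=y\ge2$. Then $x>1$. Let $\Gamma$ have an orthonormal eigenbasis $e_j$ with eigenvalues $\lambda_j=j^{-1/p}\log^{-2}(j+1)$. For odd $j$, put
$$\ell(j)=2\lceil j^{(y-1)/(x-1)}\rceil,\qquad w_j=c\,j^{-x/(x-1)}\log^{-4}(j+1),\qquad \rho e_j=(w_j/\lambda_j)^{1/2}e_{\ell(j)},$$
where $c>0$ is small. For even $j$, put $\rho e_j=0$. The noise is Gaussian with covariance $\Gamma-\rho\Gamma\rho'$.

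Here the predictive factors are themselves principal components, but their loadings lie at positions $\ell(j)$ in the spectrum. The two rates hold along the whole sequence of sample sizes.

### 3.2 Clustered eigenvalues

Suppose that $y<x$ or $y=x<2$. Put
$$\nu=\max\{1,x-1\},\qquad\kappa=\max\{1/2,y-1\},$$
so that $\kappa<\nu\le y$. Let $h_i=e^{-i!}$, $\mu_i=i^{-2}h_i^\nu$ and $\tau_i=i^{-2}h_i^\kappa$. The coordinates of $f_t$ are independent stationary Gaussian AR(1) sequences. They come in stages $i=1,2,\dots$, and each stage has three blocks.

| Block | Dimension | Variance of a coordinate | AR coefficient |
|---|---|---|---|
| $\mathcal V_i$ | $\lceil h_i^{1-y}\rceil$ | $\tau_i$ | $0$ |
| $\mathcal S_i$ | $\lceil h_i^{1-\nu}\rceil$ | $\mu_i$ | $1/(2i)$ |
| $\mathcal W_i$ | $\lceil h_i^{1-x}\rceil$ | $\mu_i/4$ | $0$ |

To learn the signal in $\mathcal S_i$, both methods must pay for the noise in $\mathcal V_i$. A sharp spectral cut can exclude $\mathcal W_i$, whereas a ridge penalty cannot. In this family the lower bounds hold along subsequences of sample sizes.

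# 4 Conclusion

Under Assumption 1 and in the tuning range of Definition 1, the sample-size exponents of the two methods differ by at most one. Their only other constraint is the parabola in the definition of $\mathcal R$. For power-law spectra, the advantage of predictive factors in rate disappears once the principal components forecast is left unprojected.

These results concern powers of $n$, so rank reduction may still improve constants. They do not cover regularization levels of order $n^{-1+o(1)}$ or smaller, or innovations with only finitely many moments.

# 5 Appendix

Constants $C,c>0$ may depend on the process and on fixed exponents, but not on $n$. Inequalities between random quantities are asserted with probability tending to one.

Put $m=\lceil\log^2n\rceil$. A quantity is *negligible* if it is smaller than every power of $1/n$, and we omit such terms from moment bounds. Two remarks are used repeatedly.

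(i) The curve $f_t$ differs negligibly, in every $L^q$, from $\sum_{j=0}^{m-1}\rho^j\varepsilon_{t-j}$. The covariance of this sum is at most $\Gamma$ and differs negligibly from it. When bounding moments of the explicit sums below, we may therefore treat $f_t$ as a function of $\varepsilon_{t-m+1},\dots,\varepsilon_t$.

(ii) Suppose that $Y,V\ge0$, that $EY^2\le n^C$, and that $V$ has bounded moments of every order. Then $E[VY]\prec EY$ up to a negligible term, as one sees by splitting at $V=n^\delta$.

Let $D(\alpha)=\operatorname{tr}\Gamma\Gamma_\alpha^{-1}$, so that $N(\alpha)\le D(\alpha)\le C/\alpha$. From $RR'\le\Gamma$ we get
$$\|\Gamma_\alpha^{-1/2}R\|\le1,\qquad\|\Gamma_\alpha^{-1/2}R\|_2^2\le D(\alpha).\tag{3}$$
The spectral projector $\pi$ of $\Gamma$ on $[\alpha,\infty)$ has rank at most $4N(\alpha)$, and $\|R(I-\pi)\|_2^2\le4B(\alpha)$. Split $R=R\pi+R(I-\pi)$ and bound the first part by rank times squared operator norm. For all $\alpha,\beta>0$ this gives
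$$\|\Gamma_\alpha^{-1/2}R\|_2^2\le4N(\alpha)+4B(\alpha)/\alpha,\tag{4}$$
$$B(\beta)+B^*(\beta)\le C\{B(\alpha)+\beta N(\alpha)\}.\tag{5}$$
Each of $B,B^*,N,D$ is monotone and changes by a factor of at most 4 when $\alpha$ is doubled. Since $R\ne0$, both $B(\alpha)$ and $B^*(\alpha)$ are at least $c\min(\alpha,1)^2$.

Put
$$Z=\hat F-\rho\hat\Gamma,\qquad Z_0=\frac1n\sum_{t=1}^n|\varepsilon_{t+1}\rangle\langle f_t|.$$
Then $Z-Z_0=(\hat F-|f_{n+1}\rangle\langle f_n|)/n$, and the terms of $Z_0$ are martingale differences. Hence, for nonrandom $T$,
$$E\|(Z-Z_0)\Gamma_\alpha^{-1/2}\|_2^2\le\frac C{n^2\alpha},\qquad E\|Z_0T\|_2^2=\frac{\operatorname{tr}C_\varepsilon}n\|\Gamma^{1/2}T\|_2^2.\tag{6}$$

By Assumption 1, we can fix a unit vector $g$ in the range of $R$ with $\sigma^2=\langle C_\varepsilon g,g\rangle>0$. For any orthogonal projector $P$ and any bounded $A$,
$$L(PA)=\|(I-P)R\|_2^2+\|P(A-\rho)\Gamma^{1/2}\|_2^2,\qquad\text{so}\quad\|(I-P)g\|^2\le CL(PA).\tag{7}$$

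## 5.1 Proof of Theorem 1

Let $A_\alpha=\Gamma_\alpha^{-1/2}(\hat\Gamma-\Gamma)\Gamma_\alpha^{-1/2}$.

**Lemma 1** *For a bounded nonrandom sequence $\alpha\ge n^{-\gamma}$, we have $\|A_\alpha\|^2\prec1/(n\alpha)$. In particular, the event*
$$\Omega=\{\tfrac12\Gamma_\alpha\le\hat\Gamma_\alpha\le2\Gamma_\alpha\ \text{ for all }\alpha\ge n^{-\gamma}\}$$
*has probability tending to one. The condition $C_\varepsilon R\ne0$ is not needed here.*

**Proof:** We use Theorem 3.1 of Rudelson and Vershynin (2007). If $\xi_1,\dots,\xi_l$ are i.i.d., $\|\xi_1\|\le M$ and $\|E|\xi_1\rangle\langle\xi_1|\|\le1$, then
$$E\Big\|\frac1l\sum_j|\xi_j\rangle\langle\xi_j|-E|\xi_1\rangle\langle\xi_1|\Big\|\le C_0M\sqrt{\frac{\log l}l}$$
whenever the right side is below one. The constant is absolute, so the inequality extends to $H$ by finite-rank approximation.

Replace $f_t$ by the sum in (i), set to zero when its norm exceeds $n^\delta$. The resulting error in $A_\alpha$ has negligible expectation. After multiplication by $\Gamma_\alpha^{-1/2}$, each residue class of $t$ modulo $m$ satisfies the hypotheses with $M=n^\delta\alpha^{-1/2}$. Average over the classes and apply Markov's inequality. For the second claim, the inequalities at $\alpha=n^{-\gamma}$ imply those at larger $\alpha$. QED.

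Define
$$\Delta=(\hat\rho_\alpha-\rho)\Gamma^{1/2},\qquad\Xi=Z_0\Gamma_\alpha^{-1}\Gamma^{1/2},\qquad\Theta=\alpha R\Gamma_\alpha^{-1}.$$

**Lemma 2** *Uniformly in $\alpha\ge n^{-\gamma}$, we have $N(\alpha)/n\prec\|\Xi'g\|^2+1/n$.*

**Proof:** Fix $\alpha$ with $N=N(\alpha)\ge n^\delta$. Put $\zeta_t=\Gamma^{1/2}\Gamma_\alpha^{-1}f_t$, $\eta_t=\langle g,\varepsilon_{t+1}\rangle$ and $M_t=\sum_{1\le j\le t}\eta_j\zeta_j$, so that $\Xi'g=M_n/n$. The covariance of $\zeta_t$ is at most $I$ and has trace $N$. By (ii), $E\|\zeta_t\|^4\prec N/\alpha\le n^\gamma N$. Now
$$\|M_n\|^2=\sum_t\eta_t^2\|\zeta_t\|^2+2\sum_t\eta_t\langle\zeta_t,M_{t-1}\rangle .$$
The first sum has mean $n\sigma^2N$. By (i), its variance is at most $CnmE\|\zeta_t\|^4\le Cn^2N$.

The second sum is a martingale. By (i), we may treat $\zeta_t$ as independent of $M_{t-m-1}$. Therefore
$$E\langle\zeta_t,M_{t-1}\rangle^2\le2E\|M_{t-m-1}\|^2+Cm^2E\|\zeta_t\|^4\le CnN,$$
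and this sum also has variance at most $Cn^2N$. Chebyshev's inequality gives
$$\Pr\{\|\Xi'g\|^2<\sigma^2N/(2n)\}\le Cn^{-\delta}.$$

Take a union over the $O(\log n)$ points $2^jn^{-\gamma}$ at which $N\ge n^\delta$. At the other points the term $1/n$ suffices. Since $\|\Xi'g\|$ decreases in $\alpha$, the bound extends to all $\alpha$. QED.

**Lemma 3** *For fixed $\alpha_0$, uniformly in $\alpha\in[n^{-\gamma},\alpha_0]$,*
$$\|\Delta-\Xi+\Theta\|_2^2\prec n^{\gamma-1}r_n(\alpha),\qquad\|\Xi\|_2^2\prec\frac{N(\alpha)}n,\qquad\langle\Xi'g,\Theta'g\rangle^2\prec\frac{\|\Theta'g\|^2}n .$$

**Proof:** We first bound expectations on $\Omega$ for a nonrandom $\alpha$. The last two bounds are then immediate from martingale orthogonality.

Write $A=A_\alpha$, $S=\Gamma\Gamma_\alpha^{-1}$ and $z_t=\Gamma_\alpha^{-1/2}f_t$. The covariance of $z_t$ is $S$, and $\|z_t\|^2\le\|f_t\|^2/\alpha$. Put
$$W=(I+A)^{-1}S^{1/2},\qquad U=\alpha\rho\Gamma_\alpha^{-1},\qquad J_0=Z_0\Gamma_\alpha^{-1/2}.$$
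On $\Omega$ we have $\|W\|\le2$. Since $\hat\rho_\alpha-\rho=(Z-\alpha\rho)\hat\Gamma_\alpha^{-1}$,
$$\Delta-\Xi+\Theta=(Z-Z_0)\Gamma_\alpha^{-1/2}W+U(\hat\Gamma-\Gamma)\Gamma_\alpha^{-1/2}W+J_0(W-S^{1/2}).$$
We show that each term has second moment $\prec r_n(\alpha)/(n\alpha)$ on $\Omega$.

For the first term, use (6). In the second, $U(\hat\Gamma-\Gamma)\Gamma_\alpha^{-1/2}$ is the centered average of $|Uf_t\rangle\langle z_t|$. By (i) and (ii), its second moment is at most
$$Cmn^{-1}E\|Uf_t\|^2\|z_t\|^2\prec B(\alpha)/(n\alpha).$$

For the third term, introduce the usual leave-one-out weights $\omega_t=(1+\|z_t\|^2/n)^{-1}$, and set
$$\Phi_t=\omega_t|\varepsilon_{t+1}\rangle\langle z_t|,\qquad J=\frac1n\sum_t\Phi_t,\qquad Q=J(I+A)-J_0 .$$
Then $J_0(W-S^{1/2})=(J-J_0)S^{1/2}-QW$. The first part is a martingale sum, and $(1-\omega_t)^2\le\|z_t\|^2/n$. Its second moment is at most
$$Cn^{-2}E\|z_t\|^2\langle Sz_t,z_t\rangle\prec N(\alpha)/(n^2\alpha).$$

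Write $A=n^{-1}\sum_j\Psi_j$ with $\Psi_j=|z_j\rangle\langle z_j|-S$. Because $1-\omega_t=\omega_t\|z_t\|^2/n$, the terms $n^{-2}\Phi_t|z_t\rangle\langle z_t|$ of $JA$ cancel $J-J_0$. Hence $Q=Q_1+Q_2-Q_3$, where
$$Q_1=\frac1{n^2}\sum_{|j-t|>m}\Phi_t\Psi_j,\qquad Q_2=\frac1{n^2}\sum_{0<|j-t|\le m}\Phi_t|z_j\rangle\langle z_j|,\qquad Q_3=\frac1{n^2}\sum_{|j-t|\le m}\Phi_tS .$$

The sum $Q_3$ is a martingale, so $E\|Q_3\|_2^2\le Cm^2N(\alpha)/n^3$.

In $Q_1$ both factors are centered. By (i), the terms indexed by $(t,j)$ and $(t',j')$ are orthogonal unless each of $t',j'$ is within $m$ of $t$ or $j$. Thus each term correlates with $O(m^2)$ others. Also,
$$E\|\Phi_t\Psi_j\|_2^2\le CE\|z_j\|^2\langle Sz_j,z_j\rangle\prec N(\alpha)/\alpha.$$
It follows that $E\|Q_1\|_2^2\prec N(\alpha)/(n^2\alpha)$.

Next, $Q_2=n^{-2}\sum_j|c_j\rangle\langle z_j|$, where $c_j=\sum_{0<|t-j|\le m}\omega_t\langle z_t,z_j\rangle\varepsilon_{t+1}$. On $\Omega$ we have $\sum_j|z_j\rangle\langle z_j|\le2nI$. By (ii),
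$$E1_\Omega\|Q_2\|_2^2\le2n^{-3}\sum_jE\|c_j\|^2\prec n^{-2}\max_{1\le l\le m}E\langle z_0,z_l\rangle^2 .$$
The vector $z_l-\Gamma_\alpha^{-1/2}\rho^lf_0$ is centered, is independent of $f_0$, and has covariance at most $S$. Moreover, $\rho^l\Gamma(\rho^l)'\le RR'$. By (ii) and (4),
$$E\langle z_0,z_l\rangle^2\prec N(\alpha)+\alpha^{-1}\|\Gamma_\alpha^{-1/2}R\|_2^2\le C\{N(\alpha)/\alpha+B(\alpha)/\alpha^2\}.$$
Since $n\alpha\ge1$, this gives the required bound for $Q_2$.

It remains to obtain uniformity in $\alpha$. Cover the range by $O(\log n)$ intervals $[\beta,2\beta]$. The functions $\Delta-\Xi+\Theta$, $\Xi$ and $\langle\Xi'g,\Theta'g\rangle$ extend analytically to the disc $|\alpha-3\beta/2|\le\beta$, where the resolvents have norm at most $2/\beta$. On $[\beta,2\beta]$ they therefore differ from their Taylor polynomials of degree $m$ by a remainder whose supremum has $L^2$ norm at most $2^{-m}n^C$. This is negligible.

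For a Hilbert-valued polynomial of degree $m$, expansion in Legendre polynomials shows that the maximum of the squared norm on an interval is at most $(m+1)^2$ times its average. So the moment bounds pass to the supremum on each interval. Markov's inequality and a union bound finish the proof. QED.

We now prove the theorem. The upper bound follows from Lemma 3, because $\|\Theta\|_2^2=B(\alpha)$.

For the lower bound, write $L=L(P\hat\rho_\alpha)$ and note that $r_n(\alpha)\le C$. If $\alpha_0$ is large and $\alpha>\alpha_0$, then $\|\hat\rho_\alpha\Gamma^{1/2}\|_2\le\|R\|_2/2$, so $L\ge c$. Suppose now that $\alpha\le\alpha_0$. We have $\|(I-P)\Theta\|_2\le\|(I-P)R\|_2$. By (7) and Lemma 3,
$$B(\alpha)\prec L+N(\alpha)/n+n^{\gamma-1}r_n(\alpha).\tag{8}$$
Also, $\|\Delta\|\prec1$, so (7) gives
$$\|\Delta'g\|\le\|\Delta'Pg\|+\|\Delta\|\,\|(I-P)g\|\prec\sqrt L.$$
Decomposing $\Xi'g$ along the nonzero vector $\Theta'g$ and its orthogonal complement, we get
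$$\|\Xi'g\|^2\le\|\Xi'g-\Theta'g\|^2+\frac{\langle\Xi'g,\Theta'g\rangle^2}{\|\Theta'g\|^2}\prec L+n^{\gamma-1}r_n(\alpha)+\frac1n .$$
Lemma 2 and (8) now give $r_n(\alpha)\prec L+1/n+n^{\gamma-1}r_n(\alpha)$. The last term can be absorbed on the left.

Finally, (5) shows that replacing $\alpha$ by $\max(\alpha,n^{-\gamma})$ multiplies $r_n$ by at most $Cn^{1-\gamma}$. Letting $\gamma\uparrow1$ gives (2). QED.

## 5.2 Proof of Theorem 2

Write $\hat\pi=\hat\pi_d$. We have
$$\tilde\rho_d-\rho=-(I-\hat\pi)\rho-\hat\pi\rho(I-\hat\pi)+\hat\pi Z\hat\Gamma^{-1}\hat\pi.\tag{9}$$
On $\Omega$, for $\alpha\ge n^{-\gamma}$,
$$\|\hat\Gamma^{-1/2}\hat\pi\Gamma_\alpha^{1/2}\|\le2\ \text{ if }\hat\lambda_d\ge\alpha,\qquad\|(I-\hat\pi)\Gamma_\alpha^{1/2}\|^2\le4\alpha\ \text{ if }\hat\lambda_{d+1}\le\alpha.\tag{10}$$
If $\hat\lambda_d\ge n^{-\gamma}$ and $U$ is nonrandom, then (10) and Markov's inequality give
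$$\|U(I-\hat\pi)\Gamma^{1/2}\|_2\le\|U\Gamma^{1/2}\|_2+2\|U\hat\Gamma^{1/2}\|_2\prec\|U\Gamma^{1/2}\|_2.\tag{11}$$

The next lemma needs only Assumption 1.

**Lemma 4** *Let $n^{-\gamma}\le\beta\le\alpha\le\tau\le1$ be nonrandom.*

*(a) If $\hat\lambda_d\ge\alpha>\hat\lambda_{d+1}$, then*
$$L(\hat F\hat\Gamma^{-1}\hat\pi)\prec B(\alpha)+D(\alpha)/n,\qquad L(\tilde\rho_d)\prec B(\alpha)+B^*(\alpha)+D(\alpha)/n.$$

*(b) Uniformly in $d$ with $\hat\lambda_d\ge\alpha$,*
$$B^*(\beta)\prec L(\tilde\rho_d)+(\beta/\alpha)^2B^*(\alpha)+D(\beta)/n.$$

*(c) Uniformly in $d$ with $n^{-\gamma}\le\hat\lambda_d<\alpha$,*
$$N(\tau)/n\prec L(\tilde\rho_d)+1/n+(\alpha/\tau)^2D(\alpha)/n.$$

**Proof:** The resolvent identity, Lemma 1 and (3) give
$$\|\alpha(\hat\Gamma_\alpha^{-1}-\Gamma_\alpha^{-1})R\|_2^2\le2\alpha\|A_\alpha\|^2D(\alpha)\prec D(\alpha)/n.\tag{12}$$
The same holds with $\beta$ in place of $\alpha$.

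(a) The error of the first estimator is $-\rho(I-\hat\pi)+Z\hat\Gamma^{-1}\hat\pi$. By (10) and (6), the second term contributes $\prec D(\alpha)/n$.

For the first term, write $\rho=U+U\Gamma/\alpha$ with $U=\alpha\rho\Gamma_\alpha^{-1}$. Apply (11) to $U$. By (10),
$$\|\alpha^{-1}U\Gamma(I-\hat\pi)\Gamma^{1/2}\|_2\le4\|U\Gamma^{1/2}\|_2=4B(\alpha)^{1/2}.$$
This proves the first bound. By (7), projecting the forecast adds at most $\|(I-\hat\pi)R\|_2^2\le4\|\alpha\hat\Gamma_\alpha^{-1}R\|_2^2$. Now use (12).

(b) By the spectral theorem,
$$\|\beta\hat\Gamma_\beta^{-1}R\|_2^2\le\|(I-\hat\pi)R\|_2^2+4(\beta/\alpha)^2\|\alpha\hat\Gamma_\alpha^{-1}R\|_2^2 .$$
Apply (7), and (12) at both levels.

(c) Put $L=L(\tilde\rho_d)$ and $v=(\tilde\rho_d-\rho)'\hat\pi g$. Then $\|\Gamma^{1/2}v\|^2\le L$. By (9),
$$\hat\pi v=\hat\pi\hat\Gamma^{-1}Z'\hat\pi g,\qquad\|(I-\hat\pi)v\|\le\|\rho\|.$$
Let $V=\|\hat\Gamma^{1/2}\hat\pi v\|^2$ and $\gamma<\gamma'<1$. Lemma 1 gives $\hat\Gamma\le2\Gamma+n^{-\gamma'}I$, so
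$$V\le2L+n^{-\gamma'}(\|\rho\|^2+n^\gamma V).$$
Since $\gamma'$ is arbitrary, $V\prec L+1/n$. By (10) and (6), $\|\hat\pi\hat\Gamma^{-1/2}Z'\|\prec1$. Thus (7) lets us replace $\hat\pi g$ by $g$, and
$$\|\hat\pi\hat\Gamma^{-1/2}Z'g\|^2\prec L+1/n.$$
Split $Z'g$ by $\hat\pi$ and $I-\hat\pi$. On $\Omega$, (10) yields
$$\|\Gamma^{1/2}\Gamma_\tau^{-1}Z'g\|\le\sqrt2\,\|\hat\pi\hat\Gamma^{-1/2}Z'g\|+4(\alpha/\tau)\|\Gamma_\alpha^{-1/2}Z'g\|.$$
The claim follows from (6) and Lemma 2 at level $\tau$. QED.

Under the hypothesis of Theorem 2, $N(\alpha)$ and $D(\alpha)$ both equal $\alpha^{-p+o(1)}$. Since $B(\alpha)+B^*(\alpha)\le C\alpha D(\alpha)$, we have $s,u\ge1-p$.

Put $\beta=n^{-1/(s+p)}$. Then $r_n(\beta)\prec\beta^s$. Along a subsequence of $n$ we have $B(\beta)=\beta^{s+o(1)}$, and there monotonicity gives
$$\inf_\alpha r_n(\alpha)\ge\min\{B(\beta),N(\beta)/n\}=\beta^{s+o(1)}.$$
So (2) gives $a=s/(s+p)$.

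Let $0<\delta<1/2$. The lower bound on $b$ follows from Lemma 4(a) with $\alpha=n^{-1/(\min(s,u)+p+\delta)}$ as $\delta\downarrow0$. The claim about the unprojected estimator follows in the same way with $\alpha=n^{-1/(s+p+\delta)}$.

Now let $u<2$, and put
$$\beta=n^{-1/(u+p+\delta)},\qquad\alpha=\beta^{1-\delta},\qquad\tau=\beta^{1-2\delta}.$$
Increasing $\gamma$ only enlarges the tuning range, so we may assume that $\beta\ge n^{-\gamma}$. Pass to a subsequence on which $B^*(\beta)=\beta^{u+o(1)}$.

In Lemma 4(b), the last two terms are $\prec\beta^{u+(2-u)\delta}+\beta^{u+\delta}$. They can be absorbed on the left.

In Lemma 4(c), the left side is $\beta^{u+\delta+2p\delta+o(1)}$. The last two terms are $\prec\beta^{u+p+\delta}+\beta^{u+3\delta+p\delta}$, so they too can be absorbed.

Every admissible $d$ falls under one of these cases. Hence $\beta^{u+3\delta}\prec L(\tilde\rho_d)$ uniformly in admissible $d$. Letting $\delta\downarrow0$ gives $b\le u/(u+p)$. QED.

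## 5.3 Proof of Theorem 3

**The upper boundary.** Suppose that $0<a'<a$. Put $x'=1/a'$ and $p=\min\{1,2(x'-1)\}$. By (2), for all large $n$ there is $\alpha_n$ with
$$B(\alpha_n)\le n^{-a'},\qquad N(\alpha_n)\le n^{1-a'}.$$
Use (5) with $\alpha=\alpha_n$ and $\beta=1/n$. By monotonicity, $B(\beta)+B^*(\beta)\le C\beta^{a'}$ for all small $\beta$.

The bound $B(\alpha)\ge c\min(\alpha,1)^2$ gives $\alpha_n\le Cn^{-a'/2}$. Therefore $N(\beta)\le C\beta^{-2(x'-1)}$ for all small $\beta$. If $p<1$, this implies $\lambda_j\le Cj^{-1/p}$, and hence $D(\beta)\le C\beta^{-p}$. If $p=1$, the last bound always holds.

Since $a'+p>1$, Lemma 4(a) applies with $\alpha=n^{-1/(a'+p)}$. It gives $b\ge a'/(a'+p)$, that is, $y\le1+px'$. Letting $a'\uparrow a$, we obtain $y\le x+1$ and $y\le1+2x(x-1)$.

**The lower boundary.** Suppose that $0<b'<b$. Define
$$K(\alpha)=\min_T\{L(T)+\alpha\|T\|_2^2\}=\alpha\|R\Gamma_\alpha^{-1/2}\|_2^2 .$$
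The minimum is attained at $T_\alpha=\rho\Gamma\Gamma_\alpha^{-1}$, and $B\le K$.

For some $\gamma<1$, with $\alpha=n^{-\gamma}$, there is with probability tending to one a $d$ such that $\hat\lambda_d\ge\alpha$ and $L(\tilde\rho_d)\le n^{-b'}\le\alpha^{b'}$. Lemma 1 also gives $\hat\Gamma\le2\Gamma+\frac\alpha2I$. Fix a sample with both properties, and put $M=\tilde\rho_d-T_\alpha$. Then $\|M(I-\hat\pi)\|_2\le\|T_\alpha\|_2$, and
$$\alpha\|M\hat\pi\|_2^2\le\|M\hat\Gamma^{1/2}\|_2^2\le2\|M\Gamma^{1/2}\|_2^2+\tfrac\alpha2\|M\|_2^2 .$$
It follows that
$$\alpha\|M\|_2^2\le2\alpha\|T_\alpha\|_2^2+4\|M\Gamma^{1/2}\|_2^2\le C\{\alpha^{b'}+K(\alpha)\}.$$
The same bound then holds for $\alpha\|\tilde\rho_d\|_2^2$. Taking $T=\tilde\rho_d$ in the definition of $K(\theta\alpha)$ gives the nonrandom inequality
$$K(\theta\alpha)\le C\alpha^{b'}+C\theta K(\alpha),\qquad0<\theta\le1 .$$
It extends from $\alpha=n^{-\gamma}$ to all small $\alpha$, because $K$ is increasing and $K(2\alpha)\le2K(\alpha)$.

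Fix $\theta$ with $C\theta^{1-b'}\le1/2$ and iterate. We obtain $K(\alpha)\le C\alpha^{b'}$, so $r_n(\alpha)\le C\{\alpha^{b'}+1/(n\alpha)\}$ for $\alpha\le1$. By (2), $a\ge b'/(1+b')$. Letting $b'\uparrow b$ gives $x\le y+1$.

The two parts also show that $a>0$ if and only if $b>0$. If $\rho$ is Hilbert–Schmidt, then $B(\alpha)\le\alpha\|\rho\|_2^2$, and (2) gives $a\ge1/2$. QED.

## 5.4 Proof of Theorem 4

In this subsection $(x,y)$ denotes the target pair. We show that $a=1/x$ and $b=1/y$.

**The family of Section 3.1.** The map $\ell$ is injective on the odd integers and takes even values, so $\rho^2=0$. Since $y-1\le px$, a small $c$ ensures that $w_j\le\lambda_{\ell(j)}/2\le\lambda_j/2$. Hence $\rho$ is bounded and $\rho\Gamma\rho'\le\Gamma/2$. The noise covariance is injective, and the stationary covariance is $\Gamma$.

If $x\le2$, then $p\ge x-1$, and
$$\|\rho\|_2^2=\sum_{j\text{ odd}}\frac{w_j}{\lambda_j}\le c\sum_j\frac1{j\log^2(j+1)}<\infty.$$
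Splitting each sum where the eigenvalue crosses $\alpha$, we find
$$B(\alpha)=\sum_{j\text{ odd}}\frac{\alpha^2w_j}{(\lambda_j+\alpha)^2}=\alpha^{p/(x-1)+o(1)},\qquad B^*(\alpha)=\sum_{j\text{ odd}}\frac{\alpha^2w_j}{(\lambda_{\ell(j)}+\alpha)^2}=\alpha^{p/(y-1)+o(1)}.$$
Thus $s=p/(x-1)$ and $u=p/(y-1)$, with $u\le s$ and $u<2$. Theorem 2 gives $a=1/x$ and $b=1/y$. Both lower limits are limits here, so its proof needs no subsequences.

**The family of Section 3.2.** Each block of stage $i$ has total variance at most $2i^{-2}$, so the process takes values in $H$. We have $\|\rho\|=1/2$, and $C_\varepsilon$ is injective. If $x\le2$, each $\mathcal S_i$ is one-dimensional and $\rho$ is Hilbert–Schmidt.

The block $\mathcal S_i$ has total variance at most $2h_i$. Its contribution $w_i$ to $\|R\|_2^2$ lies between $h_i/(4i^4)$ and $h_i/(2i^4)$. Every block whose coordinates have variance $\lambda$ has dimension at most $2\lambda^{-p}$. Summing over blocks gives $N(\alpha)\le\alpha^{-p-o(1)}$.

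*Step 1: $a\le1/x$.* Take $n=\lceil h_i^{-x}\rceil$. If $\alpha\ge\mu_i$, then $B(\alpha)\ge w_i/4$. If $\alpha\le\mu_i$, then $N(\alpha)\ge h_i^{1-x}/25$. So $\inf_\alpha r_n(\alpha)\ge h_i^{1+o(1)}$, and (2) applies.

*Step 2: $a\ge1/x$.* Put $h=n^{-1/x}$, choose $i$ with $h_{i+1}<h\le h_i$, and let $\alpha=h_i^{\nu-1/2}h^{1/2}$. Then
$$B(\alpha)\le\sum_{j\le i}w_j\alpha^2/\mu_j^2+\sum_{j>i}w_j\le Ch .$$

If $h\ge h_{i+1}^{1/4}$, the first $i$ stages contribute at most $6ih_i^{1-x}$ to $N(\alpha)$. The later stages contribute at most $Ch_{i+1}^{1/2}/\alpha^2=o(1)$.

If $h<h_{i+1}^{1/4}$, then $h_i=h^{o(1)}$. So $\alpha=h^{1/2+o(1)}$ and $N(\alpha)\le h^{-p/2-o(1)}$.

In both cases $N(\alpha)\prec h^{1-x}$, and hence $r_n(\alpha)\prec h$.

*Step 3: $b\le1/y$.* We may assume that $y>1$. Take $n=\lceil h_i^{-y-\delta}\rceil$, $\alpha=4\mu_i$ and $\tau=\tau_i$. Take $\gamma$ close enough to one that $\mu_i\ge n^{-\gamma}$.

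If $\hat\lambda_d\ge\alpha$, every coordinate vector $e$ of $\mathcal S_i$ satisfies $\alpha\|\hat\pi e\|^2\le\langle\hat\Gamma e,e\rangle\le3\mu_i$ on $\Omega$. By (7), $L(\tilde\rho_d)\ge w_i/4$.

Otherwise, apply Lemma 4(c). Its left side is at least $h_i^{1+\delta}/8$. Its last two terms are $\prec h_i^{y+\delta}+h_i^{\nu-2\kappa+y+\delta}$. They can be absorbed, because $y>1$ and $\nu-2\kappa+y>1$.

Thus $h_i^{1+\delta}\prec L(\tilde\rho_d)$ uniformly in admissible $d$. Let $\delta\downarrow0$.

*Step 4: $b\ge1/y$.* Choose $i$ with $h_i^{-y-\delta}\le n<h_{i+1}^{-y-\delta}$. Let $\pi$ project on $\mathcal V_i$, $\mathcal S_i$ and all earlier stages, and let $d$ be its rank. Then $d\prec h_i^{1-y}$. It suffices to prove that
$$L(\tilde\rho_d)\prec d/n+h_{i+1},\tag{13}$$
since the right side is $\prec n^{-1/(y+\delta)}$.

For large $i$, the eigenvalues of $\Gamma$ are at least $\mu_i$ on the range of $\pi$ and at most $\mu_i/4$ on its complement. Put $\alpha=\mu_i/2$, which exceeds $n^{-\gamma}$ for some $\gamma<1$. Lemma 1 gives
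$$\hat\lambda_d\ge(1-o(1))\mu_i,\qquad\hat\lambda_{d+1}\le(\tfrac14+o(1))\mu_i.$$
So $d$ is admissible, and both parts of (10) hold.

Let $Y=(I-\hat\pi)\pi\Gamma^{1/2}$. Then
$$Y-\hat\Gamma Y\Gamma^{-1}\pi=(I-\hat\pi)(\Gamma-\hat\Gamma)\Gamma^{-1/2}\pi .$$
The second term on the left has norm at most $\|Y\|/2$. The right side has norm at most $C\sqrt\alpha\|A_\alpha\|\prec n^{-1/2}$. Since $\pi$ and $\hat\pi$ both have rank $d$,
$$\|Y\|_2^2\prec d/n,\qquad\alpha\|(I-\pi)\hat\pi\|_2^2=\alpha\|(I-\hat\pi)\pi\|_2^2\prec d/n.\tag{14}$$

The operators $\rho$, $\pi$ and $\Gamma$ commute, and $\|R(I-\pi)\|_2^2\le Ch_{i+1}$. By (14), the first term of (9) therefore obeys the bound in (13). So does the second: use (10) and (14) for $\rho\pi$, and (11) for $\rho(I-\pi)$.

For the third term, define maps from $H$ to $\mathbb R^n$ by
$$Xv=n^{-1/2}(\langle f_t,v\rangle)_{t\le n},\qquad\mathcal Ev=n^{-1/2}(\langle\varepsilon_{t+1},v\rangle)_{t\le n}.$$
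Then $\hat\Gamma=X'X$, $Z_0=\mathcal E'X$ and $\|\mathcal E\|_2\prec1$. Let $\hat\Pi$ project on the first $d$ eigenvectors of $XX'$. By (6) and (10), we need only bound
$$\|\hat\pi Z_0\hat\Gamma^{-1/2}\hat\pi\|_2^2=\|\hat\Pi\mathcal E\hat\pi\|_2^2 .$$
Lemma 1, applied to the innovations, gives $\|\mathcal E(I-\pi)\|^2\le C\alpha$. By (14), the problem reduces to bounding $\|\hat\Pi\mathcal E\pi\|_2^2$.

Write $XX'=X\pi X'+G+G_1$. Here $G$ comes from the coordinates outside the range of $\pi$ that have AR coefficient zero, and $G_1$ comes from the blocks $\mathcal S_j$ with $j>i$. We have $\|G_1\|\le\operatorname{tr}G_1\prec h_{i+1}$. Let $\tilde\Pi$ project on the first $d$ eigenvectors of $X\pi X'+G$, and set it to zero in case of a tie at position $d$.

By the theorem of Davis and Kahan (1970), a symmetric perturbation of norm $e$ moves the leading rank-$d$ projector of a symmetric matrix by at most $2e/\chi$, provided that the $d$-th eigenvalue gap $\chi$ exceeds $2e$. Here $\chi\ge\mu_i/2$, so
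$$\|(\hat\Pi-\tilde\Pi)\mathcal E\pi\|_2^2\prec(h_{i+1}/\mu_i)^2\le h_{i+1}.$$

Let $\Pi$ project on the range of $X\pi$. On $\Omega$ we have $\pi\hat\Gamma\pi\ge\pi\Gamma/4$, so (6) gives
$$\|\Pi\mathcal E\pi\|_2^2\le4\|Z_0\Gamma^{-1/2}\pi\|_2^2\prec d/n.$$

Finally, condition on the process $(\pi f_t)$, which determines $X\pi$ and $\mathcal E\pi$. The matrix $G$ is independent of this process. It is a weighted sum of outer products of independent standard Gaussian vectors, so its law is invariant under orthogonal conjugation. Hence the conditional law of $\tilde\Pi$ is invariant under conjugation by orthogonal maps that fix the range of $\Pi$ pointwise.

The conditional mean of $(I-\Pi)\tilde\Pi(I-\Pi)$ is therefore a multiple of $I-\Pi$. Taking traces shows that the multiple is at most $d/(n-d)$. Consequently,
$$E\|\tilde\Pi(I-\Pi)\mathcal E\pi\|_2^2\le\frac d{n-d}\operatorname{tr}C_\varepsilon .$$
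The last three displays prove (13). Letting $\delta\downarrow0$ gives $b\ge1/y$. QED.
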